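# AN EXACT-ARITHMETIC SUBSTITUTE FOR THE HESSENBERG REDUCTION FOR A FIXED NUMBER OF SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang solve the linear complementarity problem over one second-order cone with $O(n^2)$ operations per iteration, by reducing the pencil $M-sJ_n$ to Hessenberg form once. A product of $m$ cones brings $m$ independent shifts, and we ask whether preprocessing still helps. A Hessenberg form no longer exists: for two cones of equal size and almost every $M$, every equivalent pencil has lower bandwidth at least $n/8$. Nevertheless, for fixed $m$ and any real $n\times n$ pencil $L(\mathbf s)=A_0+\sum_{i=1}^m s_iA_i$, a randomized polynomial-time preprocessing allows every nonsingular system $L(\mathbf s)\mathbf x=\mathbf b$ to be solved in $O(n^2\log n)$ operations if $m=2$, and in $O(n^{m\omega/(m+\omega-2)})$ operations if $m\ge3$. Here $\omega\in(2,3]$ is the exponent of the matrix multiplication algorithm in use. The first bound is optimal up to the logarithm, and the second is below the cost $n^\omega$ of a factorization. Over $m$ cones, the same bounds hold for a Newton step when $M$ has the GUS property, and for an interior-point step when $M$ is positive semidefinite. All counts refer to exact real arithmetic; numerical stability is not claimed.

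*2020 Mathematics Subject Classification.* Primary 65F05, 90C33; Secondary 15A22, 68W30.

*Key words and phrases.* Second-order cone, linear complementarity problem, Hessenberg reduction, multiparameter pencil, preprocessing, Newton's method.

## 1. Introduction

Let $\mathcal K^p=\{[x_1,\mathbf x_2^\top]^\top\in\mathbb R\times\mathbb R^{p-1}:\|\mathbf x_2\|_2\le x_1\}$ be the second-order cone, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$. Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for a vector $\mathbf x$ with

$$\mathbf x\in\mathcal K,\qquad M\mathbf x+\mathbf q\in\mathcal K,\qquad \mathbf x^\top(M\mathbf x+\mathbf q)=0.\tag{1.1}$$

The matrix $M$ has the globally uniquely solvable (GUS) property if (1.1) has exactly one solution for each $\mathbf q$; see [8, 20].

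For one cone and a GUS matrix, Zhang and Yang [21] solve (1.1) by bisection and Newton steps, whose linear systems are built on

$$M-sJ_n,\qquad J_n=\operatorname{diag}\{1,-I_{n-1}\}.$$

A single orthogonal transformation makes this matrix upper Hessenberg for all $s$. After that, a step costs $O(n^2)$ operations, whatever the shift and the right-hand side are.

For $m\ge2$ they propose matrix splitting, which treats one cone at a time; see also [10, 22]. Newton and interior-point methods [11, 18] treat the whole product, but factor a new matrix at each step. Up to row scaling and a correction of rank $O(m)$, that matrix is

$$M-\operatorname{diag}\{s_1J_{n_1},\ldots,s_mJ_{n_m}\},\tag{1.2}$$

so that essentially only $m$ numbers change between steps. This leads to our question: *is there a preprocessing of $M$ that does for several independent shifts what the Hessenberg reduction does for one?*

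One parameter is well understood. The Hessenberg technique is standard in frequency response calculations [17], the Hessenberg-triangular form extends it to $A_0+sA_1$ [7], and linearization handles polynomial dependence on $s$ [9]. Iterative methods [5, 16] approximate the solutions of parametrized systems, in [16] for many parameters, at a cost that depends on the accuracy and on analytic properties of the problem. Over finite fields, polynomial evaluation can be replaced by table look-up modulo small primes [15], a device that real arithmetic lacks. One can also store the adjugate as a polynomial matrix, but for two parameters it already has order $n^4$ coefficients. For dense real pencils with two or more parameters, we know of no earlier exact method that is asymptotically cheaper than a new factorization.

We first show that no banded form of small bandwidth exists for two cones in general (Theorem 2.1). We then answer the question affirmatively by other means. Fix $m\ge2$, and let $\omega\in(2,3]$ be such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Put

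$$\beta=\frac{m\omega}{m+\omega-2}<\omega,\qquad T(n)=\begin{cases}n^2\log n,&m=2,\\ n^{\beta},&m\ge3.\end{cases}\tag{1.3}$$

Our main result, Theorem 3.4, concerns an arbitrary real $n\times n$ pencil in $m$ parameters. After a randomized polynomial-time preprocessing that succeeds with probability one, every nonsingular system is solved in $O(T(n))$ exact operations. With ordinary matrix multiplication the cost is $O(n^2\log n)$ for two shifts and $O(n^{9/4})$ for three. No genericity, symmetry or conditioning assumption is made. The constants depend on $m$, and the preprocessing costs more than one factorization.

The method passes through a sequence of compressions $C^\top L(\mathbf s)^{-1}B$, roughly halving the size and doubling the polynomial degree at each level. In one variable, such compressions underlie block Wiedemann algorithms [4, 14], and trading size for degree is the principle of the inversion algorithm in [13]. Those algorithms rely on the fact that submodules of $\mathbb R[s]^n$ are free, which fails in several variables. We use instead a dimension count and a lemma of Flanders [6], which together give identities with a scalar denominator of low degree.

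Section 2 fixes the model of computation and proves the obstruction to banded forms. Section 3 constructs the solver. Section 4 applies it to Newton and interior-point methods for (1.1), and Section 5 lists what remains open.

## 2. Notation and preliminary results

Vectors are written in bold, and $\mathcal R(A)$ is the range of $A$. We consider

$$L(\mathbf s)=A_0+s_1A_1+\cdots+s_mA_m,\qquad \Omega=\{\mathbf s\in\mathbb R^m:\det L(\mathbf s)\ne0\},$$

where $A_i\in\mathbb R^{n\times n}$, $n\ge2$ and $\Omega\neq\emptyset$. The space of real polynomials in $\mathbf s$ of total degree at most $d$ is $\mathcal P_d$, and its dimension is $\pi_d=\binom{d+m}{m}$. For a subspace $\mathcal U\subset\mathcal P_d$, the symbols $\mathcal U^n$ and $\mathcal U^{k\times n}$ denote vectors and matrices with entries in $\mathcal U$. A matrix in $\mathcal P_d^{k\times k'}$ can be evaluated at a point in $O(kk'\pi_d)$ operations.

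An *operation* is an exact arithmetic operation on real numbers, a comparison, or the drawing of a standard normal number. A *random* matrix has independent standard normal entries. Constants in $O(\cdot)$ may depend on $m$ and $\omega$. For matrices with $O(k)$ rows and columns, bases of kernels and ranges, and solutions of consistent systems with $O(k)$ right-hand sides, cost $O(k^\omega)$ operations [12].

We begin with the obstruction. A matrix has *lower bandwidth at most $w$* if its $(i,j)$ entry vanishes whenever $i>j+w$. The proof adapts the parameter count which shows that generic tuples of matrices are dimension expanders.

**Theorem 2.1.** *Let $n=2p$. For almost every $M\in\mathbb R^{n\times n}$, and hence for almost every positive definite (not necessarily symmetric) $M$, the following holds. If $P$ and $Q$ are nonsingular real matrices and*

$$P\,(M-\operatorname{diag}\{s_1J_p,s_2J_p\})\,Q$$

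*has lower bandwidth at most $w$ for all $s_1,s_2$, then $w\ge n/8$.*

*Proof.* Suppose that $0\le w<p/4$. Let $\mathcal V$ be spanned by the first $p$ columns of $Q$, and $\mathcal W$ by the first $p+w$ columns of $P^{-1}$. Each of $M$, $\operatorname{diag}\{J_p,0\}$ and $\operatorname{diag}\{0,J_p\}$ maps $\mathcal V$ into $\mathcal W$. Let $\mathcal V_1,\mathcal V_2\subset\mathbb R^p$ be the projections of $\mathcal V$ on the two blocks, with dimensions $a_1,a_2$. Then

$$\mathcal V\subset\mathcal V_1\times\mathcal V_2,\qquad J_p\mathcal V_1\times J_p\mathcal V_2\subset\mathcal W,$$

so $a=a_1+a_2$ satisfies $p\le a\le p+w$. The quadruples $(\mathcal V_1,\mathcal V_2,\mathcal V,\mathcal W)$ with these dimensions and inclusions form a manifold of dimension

$$a_1(p-a_1)+a_2(p-a_2)+p(a-p)+(p+w-a)(p-w)\le \tfrac12p^2+pw.$$

For each quadruple, the condition $M\mathcal V\subset\mathcal W$ confines $M$ to a subspace of codimension $p(p-w)>\frac12p^2+pw$. There are finitely many choices of $w,a_1,a_2$, so the matrices $M$ that occur form a null set. □

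Two lemmas are needed for the construction. The first is due to Flanders [6].

**Lemma 2.2.** *Let $\psi$ have maximal rank in a linear space of linear maps between finite-dimensional real vector spaces. Then every map $\phi$ in that space sends $\ker\psi$ into $\mathcal R(\psi)$.*

*Proof.* Let $\psi(v_1),\ldots,\psi(v_\delta)$ be a basis of $\mathcal R(\psi)$. Suppose that $\psi(v)=0$ and $\phi(v)\notin\mathcal R(\psi)$. For small $t\ne0$, the vectors $(\psi+t\phi)(v_i)$ and $t^{-1}(\psi+t\phi)(v)=\phi(v)$ are independent. This contradicts maximality. □

The second is a matrix form of Kronecker's observation that $m+1$ equations suffice to define an algebraic set in $m$ variables.

**Lemma 2.3.** *Let $D(\mathbf s)$ be a $k\times N$ polynomial matrix. For almost every $W\in\mathbb R^{N\times(k+m)}$,*

$$\mathcal R(D(\mathbf s)W)=\mathcal R(D(\mathbf s))\quad\text{for all }\mathbf s\in\mathbb R^m.$$

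*Proof.* The set $\Sigma$ of pairs $(\mathbf s,W)$ with $\operatorname{rank}D(\mathbf s)W<\operatorname{rank}D(\mathbf s)$ is semialgebraic. Fix $\mathbf s$ with $\operatorname{rank}D(\mathbf s)=r\ge1$, and let $D'$ consist of $r$ independent rows of $D(\mathbf s)$. The linear map $W\mapsto D'W$ is onto $\mathbb R^{r\times(k+m)}$, where the matrices of rank less than $r$ have codimension $k+m-r+1\ge m+1$. Thus each fiber of $\Sigma$ over $\mathbb R^m$ has codimension at least $m+1$. By semialgebraic dimension theory [2], $\Sigma$ and its projection to the space of matrices $W$ have dimension less than $N(k+m)$. □

## 3. A multilevel method for pencils with several parameters

### 3.1. Prototype of the method

A *right identity of degree $d$ and width $k$* is a quadruple

$$f\in\mathcal P_d,\qquad B\in\mathbb R^{n\times k},\qquad X\in\mathcal P_{d-1}^{n\times n},\qquad Y\in\mathcal P_d^{k\times n}.$$

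It is *valid at* $\mathbf s\in\Omega$ if $f(\mathbf s)\ne0$ and

$$L(\mathbf s)X(\mathbf s)+BY(\mathbf s)=f(\mathbf s)I_n.\tag{3.1}$$

Note that $B$ is constant. Transposing a right identity for $L^\top$ gives a *left identity* $(\tilde f,C,\tilde X,\tilde Y)$, for which (3.1) becomes $\tilde XL+\tilde YC^\top=\tilde fI_n$. Write $G=L(\mathbf s)^{-1}$. At a point where both identities are valid,

$$fG=X+GBY,\qquad \tilde fG=\tilde X+\tilde YC^\top G.\tag{3.2}$$

We shall prove that, for each $d\ge1$, a short list of identities of width

$$k(d)=\left\lceil\frac{2mn}{d+m}\right\rceil\tag{3.3}$$

contains one that is valid at any given point of $\Omega$. Assume this for the moment.

Fix $\mathbf s\in\Omega$. For $j=1,\ldots,\ell$, choose right and left identities of degree $2^j$ and width $k_j=k(2^j)$ that are valid at $\mathbf s$, and give their components the index $j$. Put $B_0=C_0=I_n$, $k_0=n$ and

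$$G_j=C_j^\top GB_j.$$

The matrices $X_j$ and $Y_j$ are too expensive to evaluate. We need only their compressions

$$S_j=C_{j-1}^\top X_jB_{j-1},\quad \tilde S_j=C_{j-1}^\top\tilde X_jB_j,\quad R_j=Y_jB_{j-1},\quad P_j=C_{j-1}^\top\tilde Y_j.\tag{3.4}$$

Indeed, (3.2) gives

$$f_jG_{j-1}=S_j+(C_{j-1}^\top GB_j)R_j,\qquad \tilde f_j\,C_{j-1}^\top GB_j=\tilde S_j+P_jG_j,$$

and therefore

$$G_{j-1}=\frac1{f_j}\Big(S_j+\frac1{\tilde f_j}\big(\tilde S_j+P_jG_j\big)R_j\Big).\tag{3.5}$$

One product with $G_{j-1}$ thus requires one product with $G_j$ and one with each matrix in (3.4).

The recursion ends with a small dense system. To each right identity of width $k$ we attach a random $W\in\mathbb R^{n\times(k+m)}$. By Lemma 2.3, with probability one,

$$\mathcal R(YLW)=\mathcal R(YL)=\mathcal R(Y)\quad\text{at every point of }\Omega.$$

Let $B'$ and $C'$ be constant matrices with $n$ rows. The system $(YLW)Z=YB'$ is then consistent. Where the identity is valid, (3.2) gives $GBYL=fI_n-XL$, so that any solution $Z$ satisfies

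$$C'^\top GB'=\frac1f\Big(C'^\top XB'+\big[C'^\top(fI_n-XL)W\big]Z\Big).\tag{3.6}$$

This computation uses the four matrices

$$YLW,\qquad YB',\qquad C'^\top XB',\qquad C'^\top(fI_n-XL)W,\tag{3.7}$$

all of degree at most $d+1$. We call (3.4) and (3.7) the *tables*. Their coefficients are computed in advance, for every choice of the identities on which they depend.

---

**Algorithm 1.** Multilevel solution of $L(\mathbf s)\mathbf x=\mathbf b$.

INPUT: $\mathbf s\in\Omega$, $\mathbf b\in\mathbb R^n$, and the stored denominators and tables.
OUTPUT: $\mathbf x_0=L(\mathbf s)^{-1}\mathbf b$.

*Step 1.* For $j=1,\ldots,\ell$, select right and left identities of degree $2^j$ that are valid at $\mathbf s$ (Theorem 3.3). Evaluate $f_j$, $\tilde f_j$ and the tables (3.4) at $\mathbf s$.

*Step 2.* Set $\mathbf b_0=\mathbf b$ and $\mathbf b_j=R_j\mathbf b_{j-1}$ for $j=1,\ldots,\ell$.

*Step 3.* Compute $G_\ell$ from (3.6), using the right identity of level $\ell$ with $B'=B_\ell$ and $C'=C_\ell$. Set $\mathbf x_\ell=G_\ell\mathbf b_\ell$.

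*Step 4.* For $j=\ell,\ldots,1$, set
$$\mathbf x_{j-1}=\big(S_j\mathbf b_{j-1}+(\tilde S_j\mathbf b_j+P_j\mathbf x_j)/\tilde f_j\big)/f_j.$$

---

By (3.5) and downward induction, $\mathbf x_j=G_j\mathbf b_j$ for all $j$, so the output is correct. The tables at level $j$ have $O(n^2/4^j)$ entries, each with $O(2^{jm})$ coefficients. When $m=2$ the two factors balance, and every level costs $O(n^2)$.

### 3.2. Existence of the identities

The denominator $f$ cannot be dispensed with: if $L=s_1I_n$ and $k<n$, then (3.1) forces $f=0$ wherever $s_1=0$. We must therefore allow for points of $\Omega$ at which some denominators vanish. For this reason we construct identities modulo a subspace of polynomials that are already known to vanish.

Fix $d\ge1$. Call a subspace $\mathcal U\subset\mathcal P_d$ *saturated* if

(S1) $u\in\mathcal U\cap\mathcal P_{d-1}$ implies $s_iu\in\mathcal U$ for $i=1,\ldots,m$;

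(S2) $\mathbf r\in\mathcal P_{d-1}^n$ and $L\mathbf r\in\mathcal U^n$ imply $\mathbf r\in\mathcal U^n$.

The subspace $\{0\}$ is saturated because $\det L$ is not identically zero. The next lemma is a growth count of the kind used to find common multiples in algebras of polynomial growth. The monomial inequality in its proof is a weak form of Macaulay's bound on Hilbert functions.

**Lemma 3.1.** *If $\mathcal U$ is saturated and has codimension $h$ in $\mathcal P_d$, then the space $\mathcal V=\mathcal P_d^n/(\mathcal U^n+L\mathcal P_{d-1}^n)$ satisfies*

$$\dim\mathcal V\le\frac{mn}{d+m}\,h.$$

*Proof.* Let $h'$ be the codimension of $\mathcal U\cap\mathcal P_{d-1}$ in $\mathcal P_{d-1}$. By (S2), the kernel of the map $\mathcal P_{d-1}^n\to\mathcal P_d^n/\mathcal U^n$ induced by $L$ lies in $(\mathcal U\cap\mathcal P_{d-1})^n$. The rank of this map is thus at least $nh'$, and $\dim\mathcal V\le n(h-h')$.

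Use the graded lexicographic order. Call a monomial of degree at most $d$ *standard* if it is not the leading monomial of an element of $\mathcal U$. There are $h'$ standard monomials of degree less than $d$, and $h-h'$ of degree $d$. By (S1), every divisor of a standard monomial is standard.

Consider the triples $(\mu,i,a)$ in which $\mu$ is standard of degree $d$, $a\ge1$, and $s_i^a$ divides $\mu$. There are $d(h-h')$ of them. The map $(\mu,i,a)\mapsto(\mu/s_i^a,i)$ is injective, since the degree of $\mu/s_i^a$ determines $a$. Hence $d(h-h')\le mh'$, which is equivalent to $h-h'\le mh/(d+m)$. □

For $B\in\mathbb R^{n\times k}$, define the subspace

$$\mathcal F(\mathcal U,B)=\{f\in\mathcal P_d:\ f\mathbf e\in\mathcal U^n+L\mathcal P_{d-1}^n+B\mathcal P_d^k\ \text{ for all }\mathbf e\in\mathbb R^n\}.$$

It contains $\mathcal U$. Letting $\mathbf e$ run through the columns of $I_n$, we obtain for each $f\in\mathcal F(\mathcal U,B)$ matrices $X\in\mathcal P_{d-1}^{n\times n}$ and $Y\in\mathcal P_d^{k\times n}$ with

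$$LX+BY-fI_n\in\mathcal U^{n\times n}.\tag{3.8}$$

The key fact is that $\mathcal F(\mathcal U,B)$ is large, although one polynomial has to serve all $n$ columns.

**Lemma 3.2.** *Let $\mathcal U$ be saturated of codimension $h$, and let $k=k(d)$. For almost every $B\in\mathbb R^{n\times k}$, the codimension of $\mathcal F(\mathcal U,B)$ in $\mathcal P_d$ is at most $h/2$.*

*Proof.* Let $\mathcal V$ be as in Lemma 3.1, and let $\mathbf v_1,\ldots,\mathbf v_k$ be the columns of $B$. Denote by $\mathcal W_j$ the image of $\mathcal P_d\mathbf v_1+\cdots+\mathcal P_d\mathbf v_j$ in $\mathcal V$, with $\mathcal W_0=\{0\}$. For $\mathbf e\in\mathbb R^n$, let

$$\psi_{j,\mathbf e}:\mathcal P_d\to\mathcal V/\mathcal W_{j-1}$$

send $f$ to the class of $f\mathbf e$. This map depends linearly on $\mathbf e$, so its rank is maximal for almost every $\mathbf e$. By Fubini's theorem, for almost every $B$ the choice $\mathbf e=\mathbf v_j$ attains the maximal rank for each $j$.

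The rank of $\psi_{j,\mathbf v_j}$ is $\dim\mathcal W_j-\dim\mathcal W_{j-1}$, and these $k$ numbers sum to at most $\dim\mathcal V$. By Lemma 3.1 and (3.3), there is a $j$ for which the rank is at most $h/2$.

Let $f\in\ker\psi_{j,\mathbf v_j}$. By Lemma 2.2, for *every* $\mathbf e$ we have

$$\psi_{j,\mathbf e}(f)\in\mathcal R(\psi_{j,\mathbf v_j})=\mathcal W_j/\mathcal W_{j-1}.$$

Thus the class of $f\mathbf e$ in $\mathcal V$ lies in $\mathcal W_j\subset\mathcal W_k$, which means that $f\in\mathcal F(\mathcal U,B)$. So $\mathcal F(\mathcal U,B)$ contains a subspace of codimension at most $h/2$. □

### 3.3. Handling the zeros of the denominators

With $\mathcal U=\{0\}$, Lemma 3.2 yields an identity that is valid outside a hypersurface. We reach the remaining points by repeating the construction. For a subspace $\mathcal F\subset\mathcal P_d$, put

$$\mathcal Z(\mathcal F)=\{\mathbf s\in\Omega:f(\mathbf s)=0\text{ for all }f\in\mathcal F\}.$$

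The *saturation* of $\mathcal F$ is obtained by adjoining the polynomials demanded by (S1) and (S2), and repeating until the subspace stops growing. This does not change $\mathcal Z(\mathcal F)$. For (S1) this is clear. For (S2) it holds because $L(\mathbf s)\mathbf r(\mathbf s)=\mathbf 0$ implies $\mathbf r(\mathbf s)=\mathbf 0$ when $\mathbf s\in\Omega$.

---

**Algorithm 2.** Construction of right identities.

INPUT: The pencil $L$ and a degree $d\ge1$.
OUTPUT: An ordered list of right identities of degree $d$ and width $k(d)$.

*Step 1.* Set $\mathcal U=\{0\}$ and start an empty list.

*Step 2.* Draw a random $B\in\mathbb R^{n\times k(d)}$ and compute a basis of $\mathcal F=\mathcal F(\mathcal U,B)$.

*Step 3.* Form $m+1$ random linear combinations $f$ of this basis. For each, solve (3.8) for $X$ and $Y$, and append $(f,B,X,Y)$ to the list.

*Step 4.* Replace $\mathcal U$ by the saturation of $\mathcal F$. If $\mathcal U\ne\mathcal P_d$, return to Step 2.

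---

**Theorem 3.3.** *With probability one, Algorithm 2 stops after $O(n^\omega\pi_d^{\omega+1})$ operations with at most $(m+1)(1+\log_2\pi_d)$ identities, and the following holds for all $\mathbf s\in\Omega$ simultaneously. Some identity in the list has $f(\mathbf s)\ne0$, and the first such identity is valid at $\mathbf s$.*

*Proof.* Call one execution of Steps 2–4 a round. By Lemma 3.2, each round at least halves the codimension of $\mathcal U$, so there are at most $1+\log_2\pi_d$ rounds.

Apply Lemma 2.3, with $k=1$, to the row vector formed by the basis of $\mathcal F$. It shows that the $m+1$ denominators of a round have the same common zeros as $\mathcal F$. If they all vanish at $\mathbf s\in\Omega$, then $\mathbf s\in\mathcal Z(\mathcal U)$ for the subspace $\mathcal U$ produced by that round. The last round produces $\mathcal P_d$, and $\mathcal Z(\mathcal P_d)=\emptyset$. Hence some denominator is nonzero at $\mathbf s$.

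Consider the round in which this first happens. Either it is the first round, or all denominators of the preceding round vanish at $\mathbf s$. In both cases $\mathbf s\in\mathcal Z(\mathcal U)$ for the subspace with which the round begins. Evaluating (3.8) at $\mathbf s$ gives (3.1).

For the cost, put $N=n\pi_d$ and note that $k(d)\le2n$. The space $\mathcal U^n+L\mathcal P_{d-1}^n+B\mathcal P_d^{k(d)}$ is spanned by $O(N)$ vectors of length $N$, so a set of defining equations costs $O(N^\omega)$. The space $\mathcal F$ is then the kernel of a matrix with at most $nN$ rows and $\pi_d$ columns. Processing $\pi_d$ rows at a time finds it in $O(n^2\pi_d^\omega)=O(N^\omega)$ operations. Step 3 solves a system of order $O(N)$ with $(m+1)n$ right-hand sides, within the same bound.

One pass of the saturation computes the kernel in (S2), and then the span of $O(nN)$ polynomials. This again costs $O(N^\omega)$. Every pass except the last of its round enlarges the subspace, and the subspace never shrinks. There are therefore $O(\pi_d)$ passes in all. □

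### 3.4. Operation counts

Recall $\beta$ and $T(n)$ from (1.3).

**Theorem 3.4.** *Let $m\ge2$ be fixed, and let $L$ be any real $n\times n$ pencil in $m$ parameters with $\Omega\ne\emptyset$. There is a randomized preprocessing that, with probability one, takes $O(n^{\omega^2-2})$ operations, leaves $O(T(n)\log^3n)$ stored numbers, and has the following properties.*

*(i) For every $\mathbf s\in\Omega$ and $\mathbf b\in\mathbb R^n$, Algorithm 1 computes $L(\mathbf s)^{-1}\mathbf b$ deterministically in $O(T(n))$ operations.*

*(ii) If constant matrices $B'$ and $C'$ with $O(n^{\beta/\omega})$ columns are supplied to the preprocessing, then for every $\mathbf s\in\Omega$ the whole matrix $C'^\top L(\mathbf s)^{-1}B'$ can be computed in $O(n^\beta)$ operations.*

*For $m=2$ the preprocessing takes $O(n^{3\omega-2-4/\omega})$ operations.*

*Proof.* Put $\alpha=(\omega-2)/(m+\omega-2)$. Then

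$$\omega(1-\alpha)=2+(m-2)\alpha=\beta,\qquad m\alpha<\omega-2\le1.$$

Let $\ell$ be the least positive integer with $2^\ell\ge n^\alpha$. Run Algorithm 2 for $L$ and $L^\top$ with $d=2,4,\ldots,2^\ell$, and form all tables. For $j\le\ell$ we have $k_j=O(n/2^j)$ and $\pi_{2^j}=O(2^{jm})=O(n)$, and the lists at level $j$ have length $O(j)$.

By Theorem 3.3, selecting the identities only requires evaluating their denominators. This costs $O(n\log n)$ over all levels. Evaluating and applying the tables (3.4) costs

$$O\Big(\sum_{j=1}^{\ell}(n/2^j)^2\,2^{jm}\Big)=O\Big(n^2\sum_{j=1}^{\ell}2^{j(m-2)}\Big).$$

This is $O(n^2\log n)$ if $m=2$, and $O(n^{2+(m-2)\alpha})=O(n^\beta)$ if $m\ge3$.

At level $\ell$, the tables (3.7) have $O(n^{1-\alpha})$ rows and columns, both in Step 3 and in the situation of (ii). Evaluating them costs $O(n^{2(1-\alpha)+m\alpha})=O(n^\beta)$. Solving for $Z$ and forming (3.6) costs $O(n^{\omega(1-\alpha)})=O(n^\beta)$. This proves (i) and (ii).

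Only the denominators and the tables are kept. Each table depends on at most three selected identities, so it has $O(\log^3n)$ versions. This gives the storage bound.

A table at level $j$ is formed with $O(\pi_{2^j})$ products of matrices of order $O(n)$, and there are $O(j^3)$ such tables. Their cost is dominated by the bound in Theorem 3.3. Summing that bound over the levels gives $O(n^{\omega+m\alpha(\omega+1)})$. The exponent is less than $\omega+(\omega-2)(\omega+1)=\omega^2-2$, and it equals $3\omega-2-4/\omega$ when $m=2$. □

*Remark 3.5.* For two cones the cost is optimal up to the logarithm, by the classical transcendence degree argument [3, Chapter 5]. Let the entries of $M$ be algebraically independent over $\mathbb Q$, and take $\mathbf s=\mathbf 0$ in (1.2). Any solver follows one computation path on a set of vectors $\mathbf b$ of positive measure, and that path computes $M^{-1}\mathbf b$ as a rational function of $\mathbf b$. If the path has $t$ operations, it reads at most $2t$ constants. The entries of $M^{-1}$ lie in the field that these constants generate, so $t\ge n^2/2$.

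Table 1 lists the exponents. The first row uses ordinary matrix multiplication, and the second uses [1]. The third depends on the bound $9/4$ announced in the preprint [19]; with that bound, the preprocessing for two shifts is subcubic.

TABLE 1. Exponents of $n$ in Theorem 3.4, rounded up.

| $\omega$ | Solve, $m=2$ | Solve, $m=3$ | Solve, $m=4$ | Preprocessing, $m=2$ |
|---|---|---|---|---|
| 3 | 2 (times $\log n$) | 2.250 | 2.400 | 5.667 |
| 2.372 | 2 (times $\log n$) | 2.111 | 2.171 | 3.430 |
| 2.251 | 2 (times $\log n$) | 2.078 | 2.119 | 2.977 |

## 4. Newton methods on a product of cones

We return to (1.1). Part (ii) of Theorem 3.4 lets us add any number of small cones at no extra asymptotic cost. Let

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\times\mathcal K_0\subset\mathbb R^n,$$

where $\mathcal K_0\subset\mathbb R^r$ is any product of second-order cones and $0\le r\le n^{\beta/\omega}$. For $m=2$ and $\omega=3$ this allows $r\le n^{2/3}$. The pencil that we preprocess is

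$$L(\boldsymbol\theta)=I_n-\Theta+\Theta M,\qquad \Theta=\operatorname{diag}\{\theta_1I_{n_1},\ldots,\theta_mI_{n_m},0_{r\times r}\}.\tag{4.1}$$

Unlike (1.2), it has no singular points in the relevant range of parameters. Below, a positive semidefinite matrix need not be symmetric.

**Lemma 4.1.** *The matrix (4.1) is nonsingular in each of the following cases:*

*(a) $M$ has the GUS property on $\mathcal K$ and $\boldsymbol\theta\in[0,1]^m$;*

*(b) $M$ is positive semidefinite and $\boldsymbol\theta\in[0,1)^m$.*

*Proof.* Let $L(\boldsymbol\theta)\mathbf x=\mathbf 0$ and $\mathbf z=\mathbf x-M\mathbf x$. Then $\mathbf x=\Theta\mathbf z$ and $M\mathbf x=-(I_n-\Theta)\mathbf z$. In case (b), the inequality $0\le\mathbf x^\top M\mathbf x=-\mathbf z^\top\Theta(I_n-\Theta)\mathbf z$ forces $\Theta\mathbf z=\mathbf 0$.

Case (a) follows the argument that GUS implies the P-property [8]. Write $\mathbf z=\mathbf z_+-\mathbf z_-$, where $\mathbf z_\pm\in\mathcal K$ are orthogonal block by block. Put $\mathbf x_\pm=\Theta\mathbf z_\pm$ and $\mathbf y_\pm=(I_n-\Theta)\mathbf z_\mp$. These vectors lie in $\mathcal K$ and satisfy $\mathbf x_\pm^\top\mathbf y_\pm=0$ and $M(\mathbf x_+-\mathbf x_-)=\mathbf y_+-\mathbf y_-$. So $\mathbf x_+$ and $\mathbf x_-$ both solve (1.1) with $\mathbf q=\mathbf y_+-M\mathbf x_+$, and $\mathbf x=\mathbf x_+-\mathbf x_-=\mathbf 0$. □

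By a *Newton matrix* we mean a matrix $D_1M+D_2$ with

$$D_1=\Theta+\operatorname{diag}\{0,\Delta_1\}+N_1,\qquad D_2=I_n-\Theta+\operatorname{diag}\{0,\Delta_2\}+N_2,$$

possibly bordered by at most $m$ further rows and as many columns. Here $\Delta_1,\Delta_2\in\mathbb R^{r\times r}$ are arbitrary, and $N_1,N_2$ have rank at most $2m$ and are given in factored form.

**Theorem 4.2.** *After a preprocessing of $M$ as in Theorem 3.4, every linear system with a nonsingular Newton matrix for which (a) or (b) of Lemma 4.1 holds can be solved in $O(T(n))$ operations.*

*Proof.* Let $B'$ consist of the last $r$ columns of $I_n$, and put $C'=[M^\top B',B']$. Preprocess the pencil (4.1) with these matrices, and preprocess its transpose as well. With $\Delta=[\Delta_1,\Delta_2]$ we have

$$D_1M+D_2=L(\boldsymbol\theta)+B'\Delta C'^\top+UV^\top,\qquad UV^\top=N_1M+N_2,$$

where $U$ and $V$ have at most $4m$ columns and cost $O(n^2)$ to form.

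The inverse $G=L(\boldsymbol\theta)^{-1}$ exists by Lemma 4.1. Put $\hat U=[B',U]$ and $\hat V=[C'\Delta^\top,V]$. By the Sherman–Morrison–Woodbury formula, the solution for the right-hand side $\mathbf b$ is $G(\mathbf b-\hat U\mathbf z)$, where $\mathbf z$ solves the nonsingular system

$$(I+\hat V^\top G\hat U)\,\mathbf z=\hat V^\top G\mathbf b.$$

Theorem 3.4(ii) supplies $C'^\top GB'$. The quantities $GU$, $G^\top V$, $G\mathbf b$ and the final product with $G$ take $O(1)$ calls of Algorithm 1. The remaining work is $O(n^2+r^\omega)=O(n^\beta)$.

For a bordered matrix, replace $L$ by $\operatorname{diag}\{L,I\}$, pad $B'$ and $C'$ with zeros, and absorb the border into $UV^\top$. This adds at most $2m$ columns. □

Two standard iterations have this form.

First, take $r=0$. The Newton system of [21, (4.2)], written for $m$ cones, has the matrix (1.2) bordered by $m$ rows and columns. Suppose that $s_i\ge0$, and divide the $i$th block row by $1+s_i$. Since $I_{n_i}+J_{n_i}$ has rank one, we obtain a Newton matrix with $\theta_i=1/(1+s_i)$. Points where (1.2) itself is singular need no separate treatment.

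Second, the semismooth Newton method for $\mathbf x=\Pi_{\mathcal K}(\mathbf x-M\mathbf x-\mathbf q)$ uses the matrix $PM+I_n-P$, where $P$ is a limit of Jacobians of the projection $\Pi_{\mathcal K}$. By [11], each diagonal block of $P$ is $0$, $I$, or

$$\frac12\begin{bmatrix}1&\mathbf v^\top\\ \mathbf v&(1+t)I-t\mathbf v\mathbf v^\top\end{bmatrix},\qquad |t|\le1,\quad\|\mathbf v\|_2=1.$$

The last matrix differs from $\frac{1+t}2I$ by a matrix of rank at most two.

For positive semidefinite $M$ we can also bound the cost of solving the whole problem. The path-following analysis below is the standard one of Nesterov and Nemirovskii [18]; only the cost of a step is new.

**Theorem 4.3.** *Let $r=0$, and let $M$ be positive semidefinite and preprocessed as in Theorem 4.2. Suppose that we are given $\mathbf q$, $\epsilon\in(0,1)$, and positive numbers $\rho,\sigma$ such that (1.1) has a solution of norm at most $\rho$ and $\sigma\ge\rho\|M\|_2+\|\mathbf q\|_2$. Then $O(T(n)\log(2/\epsilon))$ operations produce $\mathbf x,\mathbf y\in\mathcal K$ with*

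$$\|\mathbf y-M\mathbf x-\mathbf q\|_2\le\epsilon\sigma,\qquad \mathbf x^\top\mathbf y\le\epsilon\rho\sigma.$$

*Proof.* Let $\mathbf x^i$ be the $i$th block of $\mathbf x$, and put $\gamma_i=(\mathbf x^i)^\top J_{n_i}\mathbf x^i$. The function $\Phi(\mathbf x)=-\sum_i\log\gamma_i$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu=2m$. Let $\|\cdot\|_{\mathbf x}$ be the norm defined by $\nabla^2\Phi(\mathbf x)$, and $\|\cdot\|^*_{\mathbf x}$ its dual. We use three standard properties of such barriers [18, Chapter 2]:

1. $\mathbf x^\top\nabla\Phi(\mathbf x)=-\nu$ and $\|\mathbf x\|_{\mathbf x}=\|\nabla\Phi(\mathbf x)\|_{\mathbf x}^*=\sqrt\nu$.
2. If $\lambda=\|\mathbf h\|_{\mathbf x}<1$, then $\mathbf x+\mathbf h\in\operatorname{int}\mathcal K$ and
$$\|\nabla\Phi(\mathbf x+\mathbf h)-\nabla\Phi(\mathbf x)-\nabla^2\Phi(\mathbf x)\mathbf h\|^*_{\mathbf x+\mathbf h}\le\lambda^2/(1-\lambda)^2.$$
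In particular, $\|\mathbf c\|_{\mathbf x}^*\le\mathbf c^\top\mathbf x$ for $\mathbf c\in\mathcal K$.
3. If $\|\mathbf g\|^*_{\mathbf x}<1$, then $\mathbf g-\nabla\Phi(\mathbf x)\in\mathcal K$.

Let each block of $\mathbf u$ be the first coordinate vector, and put

$$\mathbf c=2\mathbf u/\rho,\qquad \mathbf g_\mu(\mathbf x)=(M\mathbf x+\mathbf q)/\mu+\mathbf c+\nabla\Phi(\mathbf x).$$

We maintain the bound $\|\mathbf g_\mu(\mathbf x)\|_{\mathbf x}^*\le1/9$. It holds for $\mathbf x=\rho\mathbf u$ and $\mu=9m\rho\sigma$, because there $\nabla\Phi=-\mathbf c$ and $\nabla^2\Phi=2\rho^{-2}I_n$.

Assume the bound, and set $\mathbf y=M\mathbf x+\mathbf q+\mu\mathbf c=\mu(\mathbf g_\mu(\mathbf x)-\nabla\Phi(\mathbf x))$. Properties 1 and 3 give $\mathbf y\in\mathcal K$ and $\mathbf x^\top\mathbf y\le2\nu\mu$. Let $\mathbf x^*$ be a solution of norm at most $\rho$, and let $\mathbf y^*=M\mathbf x^*+\mathbf q$. Semidefiniteness gives $(\mathbf x-\mathbf x^*)^\top(\mathbf y-\mu\mathbf c-\mathbf y^*)\ge0$, whence

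$$\mathbf c^\top\mathbf x\le\mathbf x^\top\mathbf y/\mu+\mathbf c^\top\mathbf x^*\le3\nu.$$

Thus $\|\mathbf c+\nabla\Phi(\mathbf x)\|_{\mathbf x}^*\le4\nu$.

Put $\eta=1/(36\nu)$ and $\mu'=\mu/(1+\eta)$. From $\mathbf g_{\mu'}=(1+\eta)\mathbf g_\mu-\eta(\mathbf c+\nabla\Phi)$ we get $\|\mathbf g_{\mu'}(\mathbf x)\|_{\mathbf x}^*\le1/4$. Solve

$$(M+\mu'\nabla^2\Phi(\mathbf x))\,\mathbf h=-\mu'\mathbf g_{\mu'}(\mathbf x).\tag{4.2}$$

Multiplying by $\mathbf h^\top$ shows that $\|\mathbf h\|_{\mathbf x}\le1/4$. The vector $\mathbf g_{\mu'}(\mathbf x+\mathbf h)$ is exactly the remainder in property 2, so the pair $(\mathbf x+\mathbf h,\mu')$ again satisfies the bound $1/9$. After $O(\log(2/\epsilon))$ steps we have $\mu\le\epsilon\rho\sigma/(2\nu)$, and then $\mathbf x$ and $\mathbf y$ have the required accuracy.

Finally, the $i$th block of $\nabla^2\Phi$ is $2\gamma_i^{-1}I$ plus a matrix of rank at most two. The matrix in (4.2) is positive definite, and after row scaling it is a Newton matrix with $\theta_i=1/(1+2\mu'/\gamma_i)<1$. Theorem 4.2 applies to each step. □

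## 5. Conclusions and future work

The Hessenberg form used in [21] does not survive the passage from one cone to two. In exact arithmetic, however, its cost per iteration does, up to a logarithm. For every fixed number of cones, preprocessing makes a Newton step polynomially cheaper than a factorization. Since Theorem 3.4 applies to arbitrary pencils, it also covers Tikhonov regularization with several penalties, and the Lagrangian systems of quadratic programs with a fixed number of quadratic constraints.

These are complexity results, and we report no numerical experiments. The preprocessing pays off only when many systems share the same $M$. It also makes exact rank decisions, and Algorithm 1 divides by polynomials whose size we have not bounded. Finding a backward stable version is the main practical question.

Two theoretical questions also remain. We do not know whether the logarithm can be removed for two shifts. For three or more shifts our only lower bound is of order $n^2$, and it is open whether $n^{2+o(1)}$ operations suffice for every fixed $m$.
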